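# How Often Should an Experiment Retest? Root-$n$ Estimation of Long-Term Treatment Effects Without Measuring the Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawato (2026) shows that a short-term experiment can remove confounding from observational data on a long-term outcome. The experiment must measure the confounding characteristic exactly, together with a coarse measurement that the observational data also contain. Inference further requires completeness and assumed convergence rates for four inverse problems. We show that the exact measurement, completeness, and the rate conditions can all be dropped if the experiment repeats the coarse measurement a random number of times. We keep the assumption that two weight functions exist, and we place them in a ball of a reproducing kernel Hilbert space. Our estimator then has error of order $n^{-1/2}$ in finite samples, uniformly over the distributions of the characteristic and of the measurement error. The mean number of retests can be arbitrarily small. We also determine which designs work. Let $B$ bound the inverse probability weight function, and let the probability of at least $j$ retests decay like $q^j$. The root-$n$ rate is attainable if $q>1-B^{-2}$. If $q<1-B^{-2}$, every estimator loses a power of $n$, even for a binary measurement. In an example with logistic selection and known normal errors, where completeness holds, no fixed number of retests gives the root-$n$ rate, but a random number does.

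## 1 Introduction

Administrative records follow people for years, but those who receive a treatment differ from those who do not in characteristics that the records miss. School records, for example, contain class placement, a routine test score, and graduation. They do not contain the ability that drives both placement and graduation. An experiment avoids this selection, but it usually ends long before anyone graduates.

Kawato (2026) asks what a short experiment should measure to correct such records. Write $T$ for the treatment, $Y$ for the long-term outcome, $S$ for the confounding characteristic, and $M$ for a coarse post-treatment measurement of it. The observational data contain $(T,M,Y)$, and Kawato's answer is that the experiment should record $(T,S,M)$. Two difficulties remain. First, a longer test is still a noisy measure of ability, whereas the argument needs the confounder itself. Second, the effect is a nonlinear functional of solutions to inverse problems. The asymptotic theory assumes that one of these solutions is estimated faster than $n^{-1/4}$, which restricts how ill-posed the problems can be.

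This paper removes both difficulties by changing the design. The experiment never measures $S$. It gives each participant the routine test, followed by $R$ parallel retests, where the experimenter draws $R$ at random.

We keep Kawato's causal assumptions. We also keep the assumption, already used there for estimation, that two weight functions of $M$ exist. The first is an unbiased estimate of the inverse selection probability, and we let $B$ bound its absolute value. Suppose that $q=\lim_j P(R\ge j)^{1/j}$ exists and that both samples have size of order $n$. Our main result is the following threshold.

- If $q>1-B^{-2}$, the long-term effect can be estimated with error $O(n^{-1/2})$. The constant does not depend on the dimension or distribution of $S$, or on the measurement error (Theorem 3.1).
- If $q<1-B^{-2}$, every estimator has worst-case error at least $n^{-\zeta}$ for some $\zeta<1/2$, even when $M$ is binary (Theorem 4.1).

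Only the tail of $R$ matters for the rate. The design $P(R\ge j)=\varepsilon/\{j(j+1)\}$, $j\ge1$, uses $\varepsilon$ retests per participant on average and works for every $B$. No participant needs more than $\lceil\frac12B^2\log n\rceil$ retests, and this order is necessary.

The positive result rests on a stability property. The weight function minimizes a convex criterion. It may be impossible to estimate accurately, but the error in the treatment effect is bounded by a multiple of the gradient of the criterion (Proposition 2.1). The gradient involves the reciprocal of a participant's true score, and a random number of retests gives an unbiased estimate of this reciprocal. One pass of stochastic gradient descent therefore suffices.

Completeness does not remove the need for long records. Theorem 4.2 gives a necessary condition for root-$n$ estimation from any measurement of the characteristic: the record of a participant must contain an unbiased estimate of that participant's long-term outcome mean. In a model with logistic selection and normal errors, this rules out every bounded or Poisson number of retests (Corollary 4.1).

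### 1.1 Related literature

Athey, Chetty, and Imbens (2025) introduced latent unconfoundedness for a short-term outcome that both samples record. Kawato (2026), the closest work, allows this variable to be absent from the observational data. We allow it to be absent from both samples (Table 1). Imbens et al. (2025) and Lal, Imbens, and Hull (2026) also treat latent variables, but they use several short-term measurements in the observational data. We need only one.

| Setting | Experiment | Observational data |
|---|---|---|
| Athey, Chetty, and Imbens (2025) | $T,S$ | $T,S,Y$ |
| Kawato (2026) | $T,S,M$ | $T,M,Y$ |
| This paper | $T,M_0,\dots,M_R$ | $T,M,Y$ |

*Table 1: Recorded variables, omitting covariates.*

Three conditionally independent measurements identify latent distributions and causal effects under completeness conditions (Hu and Schennach 2008; Deaner 2023). Our results concern the rate of estimation, for which three measurements, or any other fixed number, can be insufficient. Schennach (2004) obtains root-$n$ estimators from two measurements with additive errors. We impose no additive structure. Unbiased estimates of inverse selection probabilities appear in McCaffrey, Lockwood, and Setodji (2013). Our normal example uses the observation of Stefanski (1989) that an unbiasedly estimable function of a normal mean must be entire.

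For linear functionals of linear inverse problems, Severini and Tripathi (2012) show that a weight function is necessary for root-$n$ estimation, and Bennett et al. (2022) give inference that is robust to ill-posedness. Our functional is nonlinear, and the conditioning variable of our inverse problems is never observed. Proposition 2.1 is related to the Bregman distance estimates of Burger and Osher (2004).

The randomly truncated series that we use comes from Monte Carlo methods (McLeish 2011; Rhee and Glynn 2015). For a single known sampling mechanism, Chopin, Crucinio, and Singh (2024) give a condition for finite variance and the best expansion point, and our variance calculation is theirs. We add the control of a whole population at trial weights for which the series can diverge. We also prove that the resulting threshold binds all estimators. Liu (2027) shows that unequal replication improves the rate for estimating a distribution of subject means, and Lee and Weidner (2021) use polynomial approximations to inverse propensity scores to bound treatment effects.

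Our proofs also use the regret inequality of Zinkevich (2003), the averaging argument of Polyak and Juditsky (1992), and moment matching as in Wu and Yang (2016).

### 1.2 Outline

Section 2 describes the design and proves the stability property. Section 3 treats estimation and inference, and Section 4 gives the lower bounds. Section 5 concludes. Appendices A–C contain the remaining proofs.

## 2 A design with a random number of retests

This section introduces the model. Section 2.1 defines the data, Section 2.2 lists the assumptions, and Section 2.3 explains why the effect is a stable feature of the model.

### 2.1 Setting

There are an experimental population $E$ and an observational population $O$. The potential values under treatment $t\in\{0,1\}$ are $S(t)$, $M(t)$, and $Y(t)$. The first two take values in arbitrary standard Borel spaces. We estimate
$$\tau=\theta_1-\theta_0,\qquad \theta_t=\mathbb E[Y(t)\mid O].$$
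The observational sample consists of $n_O$ independent draws of $(T,M,Y)$. The experiment is independent of it and has $n$ independent participants in each arm. Covariates are added in Remark 3.1.

### 2.2 Assumptions

**Assumption 2.1 (Causal model).** Realized values equal the potential values at the received treatment, and $|Y(t)|\le1$. For each $t$:

1. $(S,M)$ in experimental arm $t$ has the distribution of $(S(t),M(t))$ in population $O$.
2. $T\perp Y(t)\mid S(t),O$.
3. $P(T=t\mid S(t),M(t),O)=\pi_t(S(t))>0$.
4. $\mathbb E[Y\mid T=t,S,M,O]=\mu_t(S)$.

These conditions follow from Assumptions 2.1–2.7 of Kawato (2026) with a bounded outcome. We omit the completeness assumption of that paper, under which $\mathbb E[h(S)\mid M]=0$ implies $h(S)=0$.

**Assumption 2.2 (Retests).** Given the arm and $S$, a participant's measurements $M_0,M_1,\dots$ are independent draws from the distribution of $M$ given $S$. The experiment records $M_0,\dots,M_R$, where $R\ge0$ is independent of everything else.

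A retest thus redraws the measurement error and leaves the characteristic unchanged, as parallel forms of a test are meant to do. Practice effects are excluded. The error distribution is unknown and may depend on $S$ in any way. We call the sequence $q_j=P(R\ge j)$ the design.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space of functions of $M$. Its measurable feature map $\phi$ satisfies $w(m)=\langle w,\phi(m)\rangle$ and $\|\phi(m)\|\le1$. Examples are all functions on a finite set and suitably normalized Sobolev spaces of order above $\dim(M)/2$. Within an arm, define the true score of $w$ by
$$g_w(s)=\mathbb E[w(M)\mid S=s].$$

**Assumption 2.3 (Weight functions).** For each $t$ there are $\omega_t,\eta_t\in\mathcal H$ with $\|\omega_t\|\le L$, $\|\eta_t\|\le L$, and $\|\omega_t\|_\infty\le B$ such that, almost surely in arm $t$,
$$|g_{\omega_t}-1/\pi_t|\le\delta,\qquad |g_{\eta_t}-\mu_t/\pi_t|\le\delta .$$

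With $\delta=0$, this is Assumption 3.4 of Kawato (2026), with norm bounds in place of square integrability. It is a real restriction, and Theorem 4.2 shows that some version of it is unavoidable. A positive $\delta$ allows measurements that are too coarse for exact weights to exist. We write $\mathcal P(B,L,\delta)$ for the set of laws that satisfy Assumptions 2.1–2.3, where $B>1$.

### 2.3 Stability of the effect

We now fix an arm, drop the subscript $t$, and let $D=\mathbf 1\{T=t\}$. Expectations with no population indicated refer to this arm. Put $g=1/\pi$ and $\xi=\mathbb E[\phi(M)\mid S]$, so that $g_w=\langle w,\xi\rangle$. Iterated expectations and Assumption 2.1 give
$$b:=\mathbb E[D\phi(M)\mid O]=\mathbb E[\pi\xi],\qquad c:=\mathbb E[DY\phi(M)\mid O]=\mathbb E[\pi\mu\xi],\qquad \theta=\mathbb E[\mu].\tag{2.1}$$
If $\delta=0$, then $\theta=\langle\omega,c\rangle$, and $\omega$ minimizes the convex function $\langle w,b\rangle-\mathbb E[\log g_w]$. The gradient of this function is
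$$F(w)=b-\mathbb E[\xi/g_w].$$

**Proposition 2.1 (Stability).** *Suppose that Assumptions 2.1 and 2.3 hold with $\delta=0$. If $g_w$ is bounded below by a positive constant, then*
$$|\langle w,c\rangle-\theta|\le\bigl(\|\eta\|+\|w-\omega\|\bigr)\,\|F(w)\|.$$

*Proof.* Let $d=g_w/g+g/g_w-2\ge0$. By (2.1),
$$\langle F(w),w-\omega\rangle=\mathbb E[d],\qquad \langle w,c\rangle-\theta=\langle F(w),\eta\rangle+\mathbb E[\mu d].$$
The claim follows from $|\mu|\le1$. $\square$

The term $\mathbb E[\mu d]$ is the kind of second-order remainder that rate conditions are usually imposed to control. Here the gradient controls it directly. Neither the injectivity of $w\mapsto g_w$ nor its singular values enter the bound.

## 3 Estimation and inference

This section turns Proposition 2.1 into an estimator. Section 3.1 defines it, Section 3.2 bounds its error, Section 3.3 gives its limit distribution, and Section 3.4 gives two extensions.

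### 3.1 Estimator

Suppose that the design satisfies
$$\liminf_{j\to\infty}q_j^{1/j}>1-B^{-2}.\tag{3.1}$$
Choose $x_0\in(0,1)$ close to $1$ and $B_1>B$ close to $B$, so that
$$\lambda:=1-x_0^2/B_1^2<\min\Bigl\{\liminf_j q_j^{1/j},\ e^{-1/B^2}\Bigr\}.$$
Set $\Gamma=B_1^2/x_0$ and $\mathcal W=\{w\in\mathcal H:\|w\|\le2L,\ \|w\|_\infty\le B_1\}$. Let $J\ge\frac12B^2\log n$ be an integer or infinity. Retests after the $J$th are not used and need not be given.

For a participant and $w\in\mathcal W$, define
$$A_J(w)=\frac1\Gamma\sum_{j=0}^{\min(R,J)}\frac1{q_j}\prod_{l=1}^j\Bigl(1-\frac{w(M_l)}\Gamma\Bigr).\tag{3.2}$$
Summing a geometric series shows that $\mathbb E[A_\infty(w)\mid S]=1/g_w$ whenever $g_w>0$. For a step size $\gamma$, let
$$Z(w)=\min\{A_J(w),K\}\,\phi(M_0),\qquad K=\frac{(1-x_0)^2}{8\gamma}.$$

Let $\widehat b$ and $\widehat c$ be the observational sample means of $D\phi(M)$ and $DY\phi(M)$, and let $\Pi$ be the projection onto $\mathcal W$. We pass once through the participants in the arm:
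$$w_{i+1}=\Pi\bigl(w_i-\gamma\{\widehat b-Z_i(w_i)\}\bigr),\qquad \bar w=\frac1n\sum_{i=1}^nw_i,\qquad \widehat\theta=\langle\bar w,\widehat c\rangle.\tag{3.3}$$
Thus $\widehat\theta$ is the observational sample mean of $DY\bar w(M)$. The estimator of the effect is $\widehat\tau=\widehat\theta_1-\widehat\theta_0$. It requires no estimate of $\eta$, of the distribution of $S$, or of the error distribution.

### 3.2 Finite-sample error bound

**Theorem 3.1 (Root-$n$ estimation without the characteristic).** *Suppose that (3.1) holds, and take $w_1=0$ and $\gamma=n^{-1/2}$. For all $n,n_O\ge1$ and $\delta\ge0$,*
$$\sup_{\mathcal P(B,L,\delta)}\mathbb E|\widehat\tau-\tau|\le C\bigl(n^{-1/2}+n_O^{-1/2}+\delta^2\bigr).\tag{3.4}$$
*The constant $C$ depends only on $B$, $L$, the design, and the choice of $x_0$ and $B_1$.*

With $\delta=0$, the theorem shows in particular that the design identifies $\tau$. Markov's inequality gives conservative confidence intervals of root-$n$ length that are valid in finite samples over the whole class. The proof is in Appendix A.

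The error from inexact weights is of second order, and the order $\delta^2$ cannot be improved. To see this, let $M$ be uninformative and let $S=\pm1$ with equal probabilities. Take $\pi=(1+\kappa S)/2$ and $\pi\mu=(1\pm\kappa S)/4$ for small $\kappa$. The two signs give the same data, and the constant weights $\omega=2$ and $\eta=1$ have errors of order $\kappa$. The two values of $\theta$ differ by $\kappa^2/(1-\kappa^2)$.

**Remark 3.1 (Covariates).** Suppose that the assumptions hold within each of finitely many covariate cells, whose probabilities are bounded away from zero in each sample. Apply Theorem 3.1 in each cell, conditionally on the cell counts, and average with the observational cell shares. The order of the bound (3.4) is unchanged.

### 3.3 Asymptotic normality

A slightly smaller step and a consistent starting value give a normal limit. In this subsection $\delta=0$, and $\eta_t$ is the solution of $g_{\eta_t}=\mu_t/\pi_t$ with the smallest norm.

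**Theorem 3.2 (Asymptotic distribution).** *Fix a law in $\mathcal P(B,L,0)$. Suppose that (3.1) holds and that $n/n_O\to\rho\in[0,\infty)$.*

1. *A separate pilot group of $m$ participants per arm, with $m\to\infty$ and $m=o(n)$, gives together with the observational sample a value $w_1\in\mathcal W$ such that $\|w_1-\omega_t\|\to_p0$. Here $\omega_t$ is a fixed weight function satisfying Assumption 2.3.*
2. *Start (3.3) at this value with $\gamma=\kappa_n/\sqrt n$, where $\kappa_n\to0$, $\sqrt n\kappa_n\to\infty$, and $\|w_1-\omega_t\|=o_p(\kappa_n)$. Then $\sqrt n(\widehat\tau-\tau)\Rightarrow\mathcal N(0,\Sigma^2)$, where*
$$\Sigma^2=\sum_{t=0}^1\operatorname{Var}\bigl(A_\infty(\omega_t)\eta_t(M_0)\mid T=t,E\bigr)+\rho\,\mathbb E\bigl[\{Y\omega_T(M)-\eta_T(M)\}^2\mid O\bigr]<\infty .$$

By part (1), every sequence $\kappa_n$ that tends to zero slowly enough is admissible. How slowly depends on the law, so this result, unlike Theorem 3.1, is pointwise. The choice $\kappa_n=1/\log n$ works whenever the pilot converges at some polynomial rate.

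For inference, split all data into a fixed number of equal groups and compute the estimator in each. If $\Sigma>0$, the Student interval based on these independent estimates has asymptotically exact coverage, as in Ibragimov and Müller (2010). The proof of the theorem is in Appendix B.

### 3.4 Two extensions

Logistic selection with normal errors has an unbounded weight function. The first extension covers this case.

**Proposition 3.1 (Unbounded weights).** *Replace the conditions $\|\phi\|\le1$ and $\|\omega_t\|_\infty\le B$ by the condition $\mathbb E[\|\phi(M)\|^3\mid S]\le1$ in each arm. If $q_j^{1/j}\to1$, a modification of (3.3) satisfies (3.4), with $C$ depending only on $L$ and the design.*

The second extension returns to Kawato's design.

**Proposition 3.2 (Experiments that record the characteristic).** *Suppose that Assumptions 2.1 and 2.3 hold and that the experiment records $(S,M)$ without retests. Let $\widehat\xi_t$ be an estimate of the regression $\xi_t$ from independent data, with $\|\widehat\xi_t\|\le1$. A modification of (3.3) satisfies the bound in (3.4) with the additional term $C\sum_t\mathbb E\|\widehat\xi_t(S)-\xi_t(S)\|^2$.*

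For the root-$n$ rate in that design, an $n^{-1/4}$ rate for one ordinary regression therefore replaces completeness and the rate conditions on the four inverse problems.

## 4 Necessary conditions on the design

This section shows that the requirements of Section 3 cannot be relaxed. Section 4.1 treats the tail of $R$, and Section 4.2 treats arbitrary measurements of the characteristic.

Both subsections use *one-arm laws*. In such a law, $S(0)$ and $M(0)$ are constant and $Y(0)=0$. The outcome $Y(1)$ takes values in $\{0,1\}$, and $T$, $M(1)$, and $Y(1)$ are independent given $S=S(1)$ in population $O$. If $\Lambda$ is the distribution of $S$, then $\tau=\int\mu\,d\Lambda$. The control arm has the weights $\omega_0=1/P(T=0\mid O)$ and $\eta_0=0$.

### 4.1 The threshold is sharp

Let $M\in\{-1,1\}$, and let $\mathcal H$ consist of all functions of $M$ with the Euclidean norm. Define the minimax risk
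$$\mathcal R_n=\inf_{\widehat\tau}\sup_{\mathcal P(B,L,0)}\mathbb E|\widehat\tau-\tau|.$$

**Theorem 4.1 (Lower bounds).** *Let $B>2$ and $L\ge2B$. The following statements hold for any observational sample size.*

1. *If $\limsup_jq_j^{1/j}<1-B^{-2}$, there is $\zeta<1/2$ such that $\mathcal R_n\ge n^{-\zeta}$ for all large $n$.*
2. *For each $\zeta\in(0,1)$ there is $c_\zeta>0$, depending only on $\zeta$, with the following property. If $B\ge5$ and no participant is measured more than $c_\zeta B^2\log n$ times, then $\liminf_n n^\zeta\mathcal R_n>0$.*
3. *If $R$ is bounded, $\tau$ is not identified in $\mathcal P(B,L,0)$.*

Theorem 3.1 and part (1) place the threshold exactly at $1-B^{-2}$. A design for which $q=\lim_jq_j^{1/j}$ exists therefore gives the root-$n$ rate for every $B$ if and only if $q=1$. Part (2) shows that the cap $J$ has the right order in both $B$ and $n$. The proof is in Appendix C.1.

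### 4.2 A condition that every experiment must satisfy

The laws behind Theorem 4.1 violate completeness. We now show that long records are also needed near a fixed law for which completeness holds and the error distribution is known.

Suppose that each treated participant yields a record $W$ with a known conditional distribution given $S$. The record may be $(S,M)$, a series of retests, or anything else. Control records have a fixed distribution. Fix a one-arm law with $\pi$ and $\mu$ bounded away from $0$ and $1$ and with $\mathbb E[\|\phi(M)\|^2\mid S]\le1$. Suppose that $\{g_v:v\in\mathcal H\}$ is dense in $L^2(\Lambda)$, which implies completeness.

For a small $\varrho>0$, let $\mathcal U$ be the set of one-arm laws obtained by replacing
$$d\Lambda\ \text{ by }\ (1+h)\,d\Lambda,\qquad 1/\pi\ \text{ by }\ 1/\pi+g_u,\qquad \mu/\pi\ \text{ by }\ \mu/\pi+g_v,\tag{4.1}$$
where $\int h\,d\Lambda=0$ and $\|h\|_\infty,\|u\|,\|v\|\le\varrho$. The distribution of $M$ given $S$ is held fixed.

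**Theorem 4.2 (Necessary conditions for root-$n$ estimation).** *Suppose that, as $n\to\infty$,*
$$\liminf\ \sqrt{n+n_O}\ \inf_{\widehat\tau}\sup_{\mathcal U}\mathbb E|\widehat\tau-\tau|<\infty .$$
*Then there are square-integrable $\omega(M)$, $\eta(M)$, and $\psi(W)$ such that*
$$g_\omega=1/\pi,\qquad g_\eta=\mu/\pi,\qquad \mathbb E[\psi(W)\mid S]=\mu(S).$$

The first two equations say that no measurement of the characteristic can make up for missing weight functions. The third restricts the experiment.

**Corollary 4.1 (Logistic selection with normal errors).** *Let $S$ be uniform on $[0,1]$, let $M$ given $S$ be $\mathcal N(S,1)$, and let $\pi(s)=\mu(s)=1/(1+e^{-s})$. Let $\mathcal H$ have kernel $k_0e^{mm'/4}$ for a small $k_0>0$, and let $n_O=n$.*

1. *If $\mathbb E[e^{aR}]<\infty$ for all $a>0$, the minimax risk over $\mathcal U$, multiplied by $\sqrt n$, tends to infinity. This includes every bounded or Poisson $R$.*
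2. *If $q_j^{1/j}\to1$, the minimax risk over $\mathcal U$ is $O(n^{-1/2})$.*

Both results are proved in Appendix C.2.

## 5 Conclusion

A short-term experiment can correct confounded long-term records without measuring the confounder. It suffices to repeat the routine measurement a random number of times, provided that the weight functions exist and the retests are conditionally independent. The effect is then estimable at the root-$n$ rate however ill-posed the measurement model is, and the tail rate $1-B^{-2}$ separates the designs that achieve this from those that do not.

We have not settled the boundary case or the exact rate below the threshold. We also make no claim of efficiency. The constant in (3.4) can be large when retests are rare or the design is near the threshold, and the best design for a given budget remains to be determined.

## Appendix A Proofs of Theorem 3.1 and Propositions 3.1 and 3.2

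Appendices A.1 and A.2 analyze the recursion (3.3) under a general condition on $Z$. Appendices A.3 and A.4 verify this condition for the three estimators.

Fix an arm. In A.1 and A.2 we use only the following facts about $\phi$ and $\mathcal W$:

- $\mathbb E[\|\phi(M)\|^2\mid S]\le1$.
- $\mathcal W$ is a closed convex subset of the ball of radius $2L$.
- $\mathcal W$ contains $0$ and $\omega\pm t_0\eta$ for some $t_0>0$. In Section 3.1 we can take $t_0=\min\{1,(B_1-B)/L\}$.

The constant $C$ may change from line to line. Since $\mathbb E|\widehat\theta-\theta|\le2L+1$, we may assume that $\delta$ is below a small constant and that $n$ is above a large one. Then $|g_w|\le2L$ and $1\le g\le L+1$.

### A.1 A global stability inequality

True scores are unobserved, so we cannot restrict the iterates to those with $g_w>0$. Instead we require that $Z$ respond strongly enough when a true score is too low. Let $a_0=(1+1/x_0)/2$, which lies in $(1,1/x_0)$.

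**Condition G.** There are constants $V,\epsilon$ and functions $a_w(S)$, bounded uniformly over $w\in\mathcal W$ for each $n$, such that
$$a_w=1/g_w\ \text{ on }\{g_w\ge x_0\},\qquad a_w\ge a_0\ \text{ on }\{g_w<x_0\},$$
$$\|\mathbb E Z(w)-\mathbb E[a_w\xi]\|\le\epsilon,\qquad \mathbb E\|Z(w)\|^2\le V+K\,\mathbb E[a_w\mathbf 1\{g_w<x_0\}].$$

In Appendices A and B, let
$$F(w)=\mathbb E[(\pi-a_w)\xi],\qquad d_w=(\pi-a_w)(g_w-g),\qquad \Delta(w)=\mathbb E[d_w].$$

**Lemma A.1.** *Under Condition G, every $w\in\mathcal W$ satisfies $d_w\ge0$ and*
$$\gamma\,\mathbb E\|Z(w)\|^2\le\gamma V+\tfrac14\Delta(w),\qquad \mathbb E[(g_w-g)^2]\le C\Delta(w),\tag{A.1}$$
$$\langle F(w),w-\omega\rangle\ge\tfrac12\Delta(w)-C\delta^2,\tag{A.2}$$
$$|\langle w,c\rangle-\theta-\langle F(w),\eta\rangle|\le C\{\Delta(w)+\delta^2\}.\tag{A.3}$$

*Proof.* On $\{g_w\ge x_0\}$ we have
$$d_w=\frac{(g_w-g)^2}{g\,g_w}=\pi g_w+a_wg-2,\qquad (\pi-a_w)^2=\frac{d_w}{g\,g_w}\le\frac{d_w}{x_0}.$$

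On $\{g_w<x_0\}$ we have $g-g_w\ge1-x_0$ and
$$a_w-\pi\ge a_w(1-1/a_0)\ge a_w(1-x_0)/2.$$
Hence $d_w\ge(1-x_0)^2a_w/2$ on this event. Since also $a_w\ge1$ there, each of $|\pi-a_w|$, $(g_w-g)^2$, and $|\pi g_w+a_wg-2|$ is at most $Cd_w$.

These bounds and the definition of $K$ give (A.1). They also give $\mathbb E|\pi-a_w|\le C(\sqrt\Delta+\Delta)$. By (2.1),
$$\langle F(w),w-\omega\rangle=\Delta+\mathbb E[(\pi-a_w)(g-g_\omega)],$$
$$\langle w,c\rangle-\theta-\langle F(w),\eta\rangle=\mathbb E[\mu(\pi g_w+a_wg-2)]+\mathbb E[(\pi-a_w)(\mu g-g_\eta)].$$
The last term in each line has absolute value at most $C\delta(\sqrt\Delta+\Delta)$. For small $\delta$ this is at most $\Delta/2+C\delta^2$, which proves (A.2) and (A.3). $\square$

### A.2 From regret to estimation error

**Lemma A.2.** *Suppose that Condition G holds, $\gamma=n^{-1/2}$, and $w_1=0$. Then $\mathbb E|\widehat\theta-\theta|\le Cr$, where $r=n^{-1/2}+n_O^{-1/2}+\epsilon+\delta^2$ and $C$ depends only on $L,x_0,t_0,V$.*

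*Proof.* Let $\mathcal F_i$ be generated by the observational sample and the first $i$ participants. Write
$$G_i:=\widehat b-Z_i(w_i)=F(w_i)+e_i-\chi_i,\qquad \chi_i=Z_i(w_i)-\mathbb E[Z_i(w_i)\mid\mathcal F_{i-1}].$$
Then $\|e_i\|\le e_*:=\epsilon+\|\widehat b-b\|$, and $\mathbb E e_*\le r$. Bars will denote averages over $i\le n$.

Projection is nonexpansive, so every $u\in\mathcal W$ satisfies
$$2\gamma\langle G_i,w_i-u\rangle\le\|w_i-u\|^2-\|w_{i+1}-u\|^2+\gamma^2\|G_i\|^2 .$$
Summing over $i$ gives
$$\overline{\langle F(w_i),w_i-u\rangle}\le Q(u):=\frac{2L^2}{\gamma n}+\gamma\|\widehat b\|^2+\gamma\,\overline{\|Z_i(w_i)\|^2}+4Le_*+\overline{\langle\chi_i,w_i-u\rangle}.\tag{A.4}$$

First take $u=\omega$ and take expectations. The last term has mean zero. With $\bar\Delta=\overline{\Delta(w_i)}$, inequalities (A.1) and (A.2) give
$$\tfrac12\mathbb E\bar\Delta\le Cr+\tfrac14\mathbb E\bar\Delta.$$
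Thus $\mathbb E\bar\Delta\le Cr$, and (A.1) gives $\gamma\,\mathbb E\overline{\|Z_i(w_i)\|^2}\le Cr$.

The last term of (A.4) is an average of martingale differences. Its second moment is therefore at most
$$16L^2n^{-1}\,\mathbb E\overline{\|Z_i(w_i)\|^2}\le C\gamma r\le Cr^2.$$
Hence $\mathbb E|Q(u)|\le Cr$ for each fixed $u\in\mathcal W$.

Next take $u=\omega\mp t_0\eta$. By (A.2) and (A.4),
$$\pm t_0\,\overline{\langle F(w_i),\eta\rangle}\le Q(\omega\mp t_0\eta)+C\delta^2 .$$
It follows that $\mathbb E\bigl|\overline{\langle F(w_i),\eta\rangle}\bigr|\le Cr$. Averaging (A.3) now gives $\mathbb E|\langle\bar w,c\rangle-\theta|\le Cr$. Finally,
$$\mathbb E|\langle\bar w,\widehat c-c\rangle|\le2L\,\mathbb E\|\widehat c-c\|\le2Ln_O^{-1/2}.\qquad\square$$

### A.3 Proof of Theorem 3.1

We verify Condition G. Since $\Gamma>B_1$, every factor in (3.2) lies in $(0,2)$, so all terms of the series are nonnegative. Note also that $\lambda=1-x_0/\Gamma$.

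*True scores at least $x_0$.* If $g_w\ge x_0$, then
$$\mathbb E[(1-w(M)/\Gamma)^2\mid S]\le1-\frac{2x_0}\Gamma+\frac{B_1^2}{\Gamma^2}=\lambda .$$
Minkowski's inequality and the choice of $\lambda$ give
$$\mathbb E[A_J(w)^2\mid S]^{1/2}\le\frac1\Gamma\sum_{j\ge0}(\lambda^j/q_j)^{1/2}=:\sqrt V<\infty .\tag{A.5}$$
Stopping the geometric series at $J$ changes its sum by at most $\lambda^{J+1}/x_0$. Clipping at $K$ changes the mean by at most $V/K$. Hence
$$\bigl|\mathbb E[\min\{A_J(w),K\}\mid S]-1/g_w\bigr|\le\epsilon:=\lambda^{J+1}/x_0+V/K .$$
Since $\lambda<e^{-1/B^2}$ and $J\ge\frac12B^2\log n$,
$$\epsilon=o(n^{-1/2})+O(\gamma).\tag{A.6}$$

*True scores below $x_0$.* If $g_w<x_0$, define $a_w=\mathbb E[\min\{A_J(w),K\}\mid S]$. Choose $J_0$ with $(1-\lambda^{J_0+1})/x_0\ge a_0$. For large $n$ we have $J\ge J_0$ and $K\ge\Gamma^{-1}\sum_{j\le J_0}2^j/q_j$. Then $\min\{A_J(w),K\}\ge A_{J_0}(w)$, and so
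$$a_w\ge\frac1\Gamma\sum_{j\le J_0}(1-g_w/\Gamma)^j\ge\frac1\Gamma\sum_{j\le J_0}\lambda^j\ge a_0 .$$
Nonnegativity also gives $\mathbb E[\min\{A_J(w),K\}^2\mid S]\le Ka_w$.

Given $S$, the vector $\phi(M_0)$ is independent of $A_J(w)$, has mean $\xi$, and has norm at most one. Condition G therefore holds with $\epsilon\le Cn^{-1/2}$. Lemma A.2, applied to both arms, proves the theorem. $\square$

### A.4 Proofs of the extensions

**Proof of Proposition 3.1.** Let $\mathcal W$ be the ball of radius $2L$, and take $t_0=1$ and $x_0=7/8$. For real $u$ we have $|1-u|^3\le1-3u+3u^2+|u|^3$. Thus, on $\{g_w\ge1/2\}$,
$$\mathbb E[|1-w(M)/\Gamma|^3\mid S]\le\lambda_3:=1-\frac3{2\Gamma}+\frac{12L^2}{\Gamma^2}+\frac{8L^3}{\Gamma^3}.$$
Choose $\Gamma$ so large that $\lambda_3\in(0,1)$. The series $\sum_j(\lambda_3^j/q_j^2)^{1/3}$ converges. On $\{g_w\ge1/2\}$, the variable $A_\infty(w)$ therefore has conditional mean $1/g_w$ and a bounded conditional third absolute moment.

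Let $A'$ be $A_\infty(w)$ clipped to $[-K_1,K_1]$, where $K_1=n^{1/4}$. On the same event,
$$|\mathbb E[A'\mid S]-1/g_w|\le Cn^{-1/2},\qquad \mathbb E[A'^2\mid S]\le C.$$

Split the first $J_1$ retests into $\lceil8\log n\rceil$ blocks of length $\lceil1024L^2\rceil$, where $J_1$ is the product of these two numbers. Let $I$ indicate that $R\ge J_1$ and that more than half of the block means of $w(M_l)$ are below $3/4$. Put $p=\mathbb E[I\mid S]/q_{J_1}\le1$. By Chebyshev's inequality, a block mean differs from $g_w$ by $1/8$ or more with probability at most $1/4$. Hoeffding's inequality then gives $p\le1/n$ if $g_w\ge7/8$, and $p\ge1/2$ if $g_w<1/2$.

Use $Z(w)=A''\phi(M_0)$ in (3.3), where $A''=A'+4K_1I/q_{J_1}$. On $\{g_w<x_0\}$ define $a_w=\mathbb E[A''\mid S]$. We have $q_{J_1}=n^{-o(1)}$ and
$$\mathbb E[A''^2\mid S]\le2\,\mathbb E[A'^2\mid S]+32K_1^2p/q_{J_1}.$$
For large $n$ there are three cases.

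- If $g_w\ge7/8$, then $|\mathbb E[A''\mid S]-1/g_w|\le Cn^{-1/2}$ and $\mathbb E[A''^2\mid S]\le C$.
- If $1/2\le g_w<7/8$, then $a_w\ge a_0+4K_1p$ and $\mathbb E[A''^2\mid S]\le C+8K_1a_w/q_{J_1}$.
- If $g_w<1/2$, then $a_w\ge K_1\ge a_0$ and $\mathbb E[A''^2\mid S]\le34K_1a_w/q_{J_1}$.

Since $34K_1/q_{J_1}=n^{1/4+o(1)}\le K$, Condition G holds with $\epsilon\le Cn^{-1/2}$. Lemma A.2 applies. $\square$

**Proof of Proposition 3.2.** Condition on $\widehat\xi$. Let $\mathcal W$ be the ball of radius $2L$, and take $x_0=1/2$. Let $\ell(x)=1/x$ for $x\ge x_0$, and continue $\ell$ to the left by its quadratic Taylor polynomial at $x_0$. Then $\ell$ is twice continuously differentiable, and $\ell\ge2$ to the left of $x_0$.

With $\widehat g=\langle w,\widehat\xi(S)\rangle$, use
$$Z(w)=\ell(\widehat g)\phi(M)+\ell'(\widehat g)\{w(M)-\widehat g\}\widehat\xi(S).$$
This vector is bounded, and
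$$\mathbb E[Z(w)\mid S]=\{\ell(\widehat g)+\ell'(\widehat g)(g_w-\widehat g)\}\xi+\ell'(\widehat g)(g_w-\widehat g)(\widehat\xi-\xi).$$
The right side differs from $\ell(g_w)\xi$ by at most $C\|\widehat\xi-\xi\|^2$. Condition G thus holds with $a_w=\ell(g_w)$ and $\epsilon=C\,\mathbb E[\|\widehat\xi(S)-\xi(S)\|^2\mid\widehat\xi]$. Apply Lemma A.2 and average over $\widehat\xi$. $\square$

## Appendix B Proof of Theorem 3.2

Appendix B.1 constructs the starting value, and Appendix B.2 linearizes the recursion. Since $\delta=0$, we have $\langle F(w),w-\omega\rangle=\Delta(w)$.

### B.1 The starting value

Let $\mathcal W_0=\{w:\|w\|\le L,\ \|w\|_\infty\le B\}$. Let $\omega$ be the element of smallest norm in the nonempty closed convex set $\mathcal S=\{w\in\mathcal W_0:g_w=g\}$.

Run the recursion from zero on the $m$ pilot participants. Use $\gamma=m^{-1/2}$, project onto $\mathcal W_0$, and replace $G_i$ by $G_i+m^{-1/4}w_i$. Call the average $\widetilde w$. The argument for (A.4) with $u=\omega$ gives
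$$\tfrac12\mathbb E\bar\Delta+m^{-1/4}\,\mathbb E\overline{\langle w_i,w_i-\omega\rangle}\le Cm^{-1/2}.$$
We have $2\langle w,w-\omega\rangle\ge\|w\|^2-\|\omega\|^2$. It follows that $\mathbb E\bar\Delta\to0$ and $\limsup\mathbb E\|\widetilde w\|^2\le\|\omega\|^2$. By (A.1) and convexity, $\|g_{\widetilde w}-g\|_{L^2}\to_p0$.

The set $\mathcal W_0$ is weakly compact. If $u_k\in\mathcal W_0$ and $g_{u_k}\to g$ in $L^2$, every weak limit point $u$ of $(u_k)$ lies in $\mathcal S$ and hence satisfies $\langle\omega,u-\omega\rangle\ge0$. The negative part of the bounded variable $\langle\omega,\widetilde w-\omega\rangle$ therefore tends to zero in probability. Thus
$$\mathbb E\|\widetilde w-\omega\|^2=\mathbb E\|\widetilde w\|^2-\|\omega\|^2-2\,\mathbb E\langle\omega,\widetilde w-\omega\rangle\to0 .$$
This proves part (1) with $w_1=\widetilde w$.

### B.2 Linear expansion

*Localization.* Choose a closed ball $\mathcal N\subset\mathcal W$ of positive radius around $\omega$ on which $g_w\ge x_0$. This is possible because $\|w-\omega\|_\infty\le\|w-\omega\|$. Run the recursion without projection, and freeze it at the first index $\sigma$ for which $w_\sigma\notin\mathcal N$. On $\{\sigma>n+1\}$ it agrees with (3.3).

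Let $v_i=w_i-\omega$ for the frozen recursion. Let $\mathbb E_0$ denote expectation given the pilot and the observational sample. By (A.6), $\epsilon=o(n^{-1/2})$, so $e_*=O_p(n^{-1/2})$. Using $2\gamma e_*\|v_i\|\le\|v_i\|^2/n+n\gamma^2e_*^2$, we get
$$\mathbb E_0\|v_{i+1}\|^2+2\gamma\,\mathbb E_0[\Delta(w_i)\mathbf 1\{i<\sigma\}]\le(1+1/n)\,\mathbb E_0\|v_i\|^2+n\gamma^2e_*^2+C\gamma^2 .$$
Iterating this inequality gives
$$\max_{i\le n+1}\mathbb E_0\|v_i\|^2+\gamma\sum_{i\le n}\mathbb E_0[\Delta(w_i)\mathbf 1\{i<\sigma\}]=O_p(\kappa_n^2).\tag{B.1}$$
If $\sigma\le n+1$, then $w_{n+1}\notin\mathcal N$. Markov's inequality therefore gives $P(\sigma\le n+1)\to0$.

*Linearization.* Let $H=\mathbb E[\pi^2\,\xi\otimes\xi]$. Then $0\le H\le I$ and $H\eta=c$. The kernel of $H$ is $\{w:g_w=0\}$, and $\eta$ is orthogonal to it because $\eta$ has minimal norm. For $w\in\mathcal N$, direct calculation gives
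$$F(w)-H(w-\omega)=-\mathbb E[\pi d_w\xi],$$
whose norm is at most $\Delta(w)$. On $\{\sigma>n+1\}$ we thus have
$$v_{i+1}=(I-\gamma H)v_i+\gamma(\chi_i-e_i-r_i),\qquad\|r_i\|\le\Delta(w_i).$$
Put $\eta^{(j)}=(I-\gamma H)^j\eta$. Solving this recursion and summing yields
$$\sqrt n\,\langle\bar w-\omega,c\rangle=\frac{\langle v_1,\eta-\eta^{(n)}\rangle}{\kappa_n}+\frac1{\sqrt n}\sum_{i=1}^n\langle\chi_i-e_i-r_i,\ \eta-\eta^{(n-i)}\rangle.\tag{B.2}$$
We have $\|\eta^{(j)}\|\le L$. Since $\gamma n\to\infty$, the spectral theorem gives $n^{-1}\sum_{j<n}\|\eta^{(j)}\|^2\to0$.

The first term of (B.2) is $o_p(1)$ by assumption. The terms in $r_i$ sum to $O_p(\kappa_n)$ by (B.1). Since $\|e_i-(\widehat b-b)\|\le\epsilon$, the terms in $e_i$ sum to $-\sqrt n\langle\widehat b-b,\eta\rangle+o_p(1)$.

*The martingale term.* Let $Z^*=A_\infty(\omega)\phi(M_0)$. Each term of (3.2) is continuous in $w$ in $L^2$, and (A.5) provides a summable bound on $\mathcal N$. Hence $\mathbb E\|Z(w)-Z^*\|^2$ is bounded on $\mathcal N$, and it tends to zero as $w\to\omega$ and $n\to\infty$. Consider the martingale
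$$\frac1{\sqrt n}\sum_{i\le n}\mathbf 1\{i<\sigma\}\bigl\{\langle\chi_i,\eta-\eta^{(n-i)}\rangle-\langle Z_i^*-\mathbb EZ^*,\eta\rangle\bigr\}.$$
By (B.1) and the preceding limits, its second moment under $\mathbb E_0$ is $o_p(1)$. Moreover, $\langle\mathbb EZ^*,\eta\rangle=\mathbb E[\pi g_\eta]=\theta$.

*Conclusion.* By (B.1), $\langle\bar w-\omega,\widehat c-c\rangle=o_p(n^{-1/2})$. Also $\langle\omega,c\rangle=\langle\eta,b\rangle=\theta$. Collecting terms gives
$$\widehat\theta-\theta=\frac1n\sum_{i=1}^n\{\langle Z_i^*,\eta\rangle-\theta\}+\frac1{n_O}\sum_{j=1}^{n_O}D_j\{Y_j\omega(M_j)-\eta(M_j)\}+o_p(n^{-1/2}).$$
All summands have mean zero and finite variance. Subtract the expansions for the two arms and apply the central limit theorem to the three independent samples. $\square$

## Appendix C Proofs for Section 4

Both proofs use Le Cam's two-point bound: if two laws of the data are at total variation distance $\mathrm{TV}$, every estimator has mean absolute error at least $\frac12|\tau-\tau'|(1-\mathrm{TV})$ under one of them. We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the fact that $1+\chi^2$ is multiplicative over independent observations.

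### C.1 Proof of Theorem 4.1

We construct two one-arm laws that have the same observational distribution, different effects, and nearly the same experimental distribution.

*The laws.* Take $B_0\in(2,B)$ and $s_0,\varepsilon>0$ with $1<s_0-\varepsilon$ and $s_0+2\varepsilon<B_0$. Let
$$P(M=m\mid S=s)=(1+sm/B_0)/2,$$
so that $\mathbb E[B_0M\mid S]=S$. Fix $p>0$ with $(1-p)/2>1/B$.

Under $\Lambda_0$, let $S=2$ with probability $1-p$, and otherwise let $S=s_0+\varepsilon\cos\Theta$ with $\Theta$ uniform on the circle. For $k\ge1$, define $\Lambda_k$ in the same way, but give $\Theta$ the density $1+\cos k\Theta$ relative to the uniform law. By the Riemann–Lebesgue lemma, $\Lambda_k$ converges weakly to $\Lambda_0$.

With $x(s)=(1,s)^\top$, consider
$$1/\pi=\alpha^\top x,\qquad \mu/\pi=\beta^\top x .$$
Exact weights are $\omega(m)=\alpha^\top x(B_0m)$ and $\eta(m)=\beta^\top x(B_0m)$. The observational distribution is determined by the two vectors
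$$b_*=\int\frac{x}{\alpha^\top x}\,d\Lambda,\qquad c_*=H(\alpha,\Lambda)\beta,\qquad\text{where }H(\alpha,\Lambda)=\int\frac{xx^\top}{(\alpha^\top x)^2}\,d\Lambda .$$
The effect is $\tau=\alpha^\top c_*$.

The base law uses $\Lambda_0$, $\alpha_0=(0,1)^\top$, and $\beta_0=(1,0)^\top$. It has $\pi=\mu=1/s\in(0,1)$, $\|\omega\|_\infty=B_0<B$, and $P(T=0\mid O)>1/B$. All its weights have norm below $2B$, so it belongs to $\mathcal P(B,L,0)$. From now on, $b_*$ and $c_*$ denote their values at the base law.

*Matching the observational distribution.* Consider
$$f_k(\alpha)=\alpha^\top b_*-\int\log(\alpha^\top x)\,d\Lambda_k.$$
Its gradient at $\alpha_0$ is $-(e_k,0)^\top$. By the Fourier series of the Poisson kernel,
$$e_k=p\,\mathbb E\frac{\cos k\Theta}{s_0+\varepsilon\cos\Theta}=\frac{p\,(-1)^ku_0^{-k}}{\sqrt{s_0^2-\varepsilon^2}},$$
where $u_0>1$ solves $\varepsilon(u_0+1/u_0)/2=s_0$. Here and below, expectations over $\Theta$ use the uniform law.

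The Hessian $H(\alpha,\Lambda_k)$ converges uniformly near $\alpha_0$, and $H_0=H(\alpha_0,\Lambda_0)$ is positive definite. For large $k$, the function $f_k$ therefore has an interior minimizer on a small ball around $\alpha_0$, and this minimizer satisfies
$$\alpha_k=\alpha_0+\{H_0^{-1}+o(1)\}(e_k,0)^\top .$$
Set $\beta_k=H(\alpha_k,\Lambda_k)^{-1}c_*$, which tends to $\beta_0$. The law given by $(\Lambda_k,\alpha_k,\beta_k)$ has the same $b_*$ and $c_*$ as the base law, and it belongs to $\mathcal P(B,L,0)$ for large $k$. Since $c_*=H_0\beta_0$,
$$\tau_k-\tau_0=c_*^\top(\alpha_k-\alpha_0)=e_k\{1+o(1)\}.\tag{C.1}$$

*Comparing the experimental distributions.* Let $P_s$ be the law of $M$ given $S=s$. Then
$$\frac{dP_s}{dP_{s_0}}=1+(s-s_0)\ell(M),\qquad \ell(M)=\frac M{B_0+s_0M}.$$
Under $P_{s_0}$, the variable $\ell(M)$ has mean zero and variance $1/v$, where $v=B_0^2-s_0^2$. Also $|\ell|\le1/(B_0-s_0)$.

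Let $p_0$ and $p_k$ be the densities of a record of length $r$ under the two laws, relative to $P_{s_0}^{\otimes r}$. Pair $\cos\Theta$ with $-\cos\Theta$ and use the inequality of arithmetic and geometric means. This gives
$$p_0\ge p\,\mathbb E_\Theta\prod_{j=1}^r\{1+\varepsilon\ell(M_j)\cos\Theta\}\ge p\,y_0^{-r},\qquad y_0=\Bigl\{1-\frac{\varepsilon^2}{(B_0-s_0)^2}\Bigr\}^{-1/2}.$$
Products of the $\ell(M_j)$ over distinct index sets are orthogonal, so
$$\int(p_k-p_0)^2\,dP_{s_0}^{\otimes r}=p^2\sum_{j=0}^r\binom rjv^{-j}m_j^2,\qquad m_j=\mathbb E[(\varepsilon\cos\Theta)^j\cos k\Theta].$$

The number $m_j$ is the coefficient of $z^k$ in $\{\varepsilon(z+1/z)/2\}^j$, all of whose coefficients are nonnegative. Hence $m_j=0$ for $j<k$. Moreover, for any $u>1$ we have $0\le m_j\le u^{-k}d^j$, where $d=\varepsilon(u+1/u)/2$. Averaging over $r=R+1$, we find that one participant contributes
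$$\chi^2\le u^{-2k}\,\mathbb E[y^{R+1}],\qquad y=y_0(1+d^2/v).\tag{C.2}$$
If the right side of (C.2) is at most $1/n$, the full samples satisfy $\mathrm{TV}\le\frac12\sqrt{e-1}<0.7$. For large $k$, (C.1) then gives $\mathcal R_n\ge c\,u_0^{-k}$, with $c>0$ independent of $k$ and $n$.

*Part (1).* As $B_0\uparrow B$, $s_0\downarrow1$, $d\downarrow1$, and $\varepsilon\downarrow0$, the number $y$ tends to $1/(1-B^{-2})$. We can therefore fix these parameters so that $d>s_0$ and $y\limsup_jq_j^{1/j}<1$. Then $u>u_0$ and $\mathbb E[y^{R+1}]<\infty$. The condition on (C.2) holds with $k=\log n/(2\log u)+O(1)$. Hence
$$\mathcal R_n\ge c\,n^{-\log u_0/(2\log u)},$$
and $\log u_0/(2\log u)<1/2$.

*Part (2).* Take $B_0=B-1$, $s_0=2$, $\varepsilon=1/2$, and $u=u_0^{1/\zeta}$. Then $\log y\le C_\zeta/B^2$ for a constant $C_\zeta$ depending only on $\zeta$. If $R+1\le B^2\log n/C_\zeta$, then $y^{R+1}\le n$. The condition on (C.2) holds with $k=\lceil\log n/\log u\rceil$, so $\mathcal R_n\ge c\,n^{-\zeta}$.

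*Part (3).* If $k$ exceeds the greatest record length, then $p_k=p_0$. By (C.1), the effects differ for large $k$. $\square$

### C.2 Proofs of Theorem 4.2 and Corollary 4.1

**Proof of Theorem 4.2.** We follow the differentiability argument of van der Vaart (1991). Fix a bounded mean-zero $h$ and $u,v\in\mathcal H$, and apply (4.1) with $(\varepsilon h,\varepsilon u,\varepsilon v)$.

The likelihood ratio of the complete data has a uniform expansion in $\varepsilon$ with a bounded score. Taking conditional expectations, we see that the observed likelihood ratios are $1+\varepsilon s_E+O(\varepsilon^2)$ and $1+\varepsilon s_O+O(\varepsilon^2)$, uniformly. The scores $s_E,s_O$ and the derivative $\dot\tau$ of the effect are linear in $(h,u,v)$.

Take any $\sigma>(\mathbb Es_E^2+\mathbb Es_O^2)^{1/2}$, and let $\varepsilon=1/(\sigma\sqrt{n+n_O})$. For large $n$ the perturbed law lies in $\mathcal U$, and the full samples satisfy $\chi^2\le e-1$. The two-point bound and the hypothesis give $|\dot\tau|\le C\sigma$, where $C$ does not depend on the direction.

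Thus $\dot\tau$ is a bounded linear functional of the scores. By the Riesz representation theorem, there are square-integrable $\psi_E$ and $\psi_O$ such that, in every direction,
$$\dot\tau=\mathbb E[\psi_Es_E]+\mathbb E[\psi_Os_O\mid O].$$

All untreated observational units have the same record, and scores have mean zero. We may therefore subtract a constant so that $\psi_O=0$ when $T=0$. Write $\psi_y(m)$ for its value at $T=1$, $M=m$, $Y=y$. Both $\psi_0(M)$ and $\psi_1(M)$ are square integrable, because $\pi$, $\mu$, and $1-\mu$ are bounded away from zero.

Let $\Psi=\mathbb E[\psi_E\mid S]$ and $\omega=\psi_1-\psi_0$. The representation of $\dot\tau$ says that
$$\int\{\mu-\Psi-\pi\mu\,g_\omega-\pi g_{\psi_0}\}\,d\Lambda$$
has derivative zero in every direction, with $\Psi$, $g_\omega$, and $g_{\psi_0}$ held fixed. We use the three kinds of direction in turn.

- In direction $v$, we have $\dot\mu=\pi g_v$ and $\dot\pi=0$. Thus $\int g_v\,\pi(1-\pi g_\omega)\,d\Lambda=0$ for all $v$. By density, $g_\omega=1/\pi$.
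- In direction $u$, the coefficient of $\dot\mu$ now vanishes, and $\dot\pi=-\pi^2g_u$. By density, $g_{\psi_0}=-\mu/\pi$. Take $\eta=-\psi_0$.
- In direction $h$, the integrand has reduced to $\mu-\Psi$, which must therefore be constant. Adding this constant to $\psi_E$ gives $\psi$. $\square$

**Proof of Corollary 4.1.** We have $\|\phi(m)\|^3=k_0^{3/2}e^{3m^2/8}$, so $\mathbb E[\|\phi(M)\|^3\mid S]\le1$ for small $k_0$. The space $\mathcal H$ contains every function $e^{am}$. Their true scores $e^{as+a^2/2}$ span a dense subspace of $L^2[0,1]$.

The functions $\omega(m)=1+e^{-m-1/2}$ and $\eta(m)=1$ are exact weights. Under (4.1) they become $\omega+u$ and $\eta+v$, and the control weight remains a bounded constant. Proposition 3.1 therefore proves part (2).

Suppose that part (1) fails. Theorem 4.2 gives a square-integrable $\psi$ with $\mathbb E[\psi(W)\mid S=s]=\mu(s)$ for almost every $s\in[0,1]$. Choose $s_*$ with $\mathbb E[\psi(W)^2\mid S=s_*]<\infty$. For complex $z$, define
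$$\Psi(z)=\mathbb E\Bigl[\psi(W)\prod_{j=0}^R\exp\bigl\{(z-s_*)(M_j-s_*)-\tfrac12(z-s_*)^2\bigr\}\Bigm|S=s_*\Bigr].$$
The squared modulus of the product has expectation $\mathbb E[e^{(R+1)|z-s_*|^2}]$, which is bounded on compact sets. By the Cauchy–Schwarz inequality and Morera's theorem, $\Psi$ is entire.

For real $z$ the product is a likelihood ratio, so $\Psi=\mu$ almost everywhere on $[0,1]$. The identity theorem then gives $(1+e^{-z})\Psi(z)=1$ for all complex $z$. This is impossible, because $1+e^{-z}$ has zeros. $\square$
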